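# THE GENERALIZED SIMPLEX METHOD ON UNBOUNDED CONVEX SETS: HOW FAST MAY THE PRICING RADIUS GROW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a closed convex set in $E^{m+1}$ which is bounded below and whose interior meets the line $L=\{P: P_1=\dots=P_m=0\}$. Van Slyke's generalized simplex method minimizes $P_0$ on $K\cap L$ by column generation. To handle unbounded $K$, iteration $k$ prices only those generators of $K$ within distance $r_k=k$ of the origin. The method was asserted to converge. We show that it need not, and we determine which strictly increasing sequences $r_k\to\infty$ are safe.

For $m\ge2$, the values tend to the optimum in every problem and every run if and only if $\sum r_k^{-\kappa}=\infty$. Here $\kappa=(m+1)/2$ if any closed generating set is allowed, $\kappa=m/2$ if the generators are boundary points of $K$, and $\kappa=(m-1)/2$ if all of $K$ is priced. The original rule $r_k=k$ is safe in these three cases exactly when $m\le1$, $m\le2$ and $m\le3$. In the second case the failure can be made independent of how ties are broken. In the third it occurs for a hyperboloid.

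## TABLE OF CONTENTS

- Introduction
- Chapter I: The Method and Its Prices
- Chapter II: Three Convergence Theorems
- Chapter III: Three Counterexamples
- Acknowledgments
- Appendix A: Three Lemmas on Convex Sets
- References

## Introduction

Column generation solves a convex program through a sequence of linear programs. Its usual convergence proof is a compactness argument which needs the columns to be bounded. When they are not, the pricing problem may have no solution at all. A natural remedy is to price inside a ball and to enlarge the ball as the computation proceeds. This report asks how fast the ball may grow.

We work with the fundamental problem of Van Slyke [11]:

$$\text{Minimize } P_0\quad\text{subject to } P\in K\cap L. \tag{1}$$

Call its value $z^*$. Write $K$ as the convex hull of a set $K^1$ of generators plus the characteristic (recession) cone $A$. At iteration $k$ the method solves (1) over the columns found so far, obtaining a value $z_k$ and prices $\pi^k$. It then looks for an improving direction in $A$, and for the best point $P^k$ of $K^1$ with $|P^k|\le r_k$. The extension to unbounded $K$ is a stated primary objective of [11], and Theorem II.3.7 there asserts convergence with $r_k=k$.

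The proof given there derives, along a convergent subsequence of prices, an inequality

$$(\pi^j-\pi^k)P^k\ge\delta>0\qquad(j>k), \tag{2}$$

and lets $j$ and $k$ tend to infinity. This is a contradiction if the $P^k$ are bounded. But $|P^k|$ may be as large as $r_k$, and then (2) only says that the prices are $\delta/r_k$ apart. Packing balls around the prices repairs the argument when $\sum r_k^{-m}=\infty$. The following table gives the exact conditions. Each is necessary and sufficient, for $m\ge2$, in order that $z_k\to z^*$ in every run of every problem of the indicated class.

| Generators | Condition on the radii | $r_k=k$ is safe exactly for |
|---|---|---|
| any closed generating set | $\sum r_k^{-(m+1)/2}=\infty$ | $m=1$ |
| a closed generating set of boundary points | $\sum r_k^{-m/2}=\infty$ | $m\le2$ |
| all of $K$ | $\sum r_k^{-(m-1)/2}=\infty$ | $m\le3$ |

The first exponent comes from the volume of a spherical cap: a cap of height $\varepsilon$ in $E^m$ has volume of order $\varepsilon^{(m+1)/2}$. In the second case, the columns taken from $A$ force the prices of a failing run toward a fixed hyperplane, and one dimension is lost. In the third case, exact pricing confines the cuts to a single layer, so that area takes the place of volume.

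The examples for the first and third rows depend on the choice among optimal basic prices. The example for the second row does not. Its generators are the extreme points of $K$, and every run from the given start fails. We do not determine the exact condition when all of $K$ is priced and ties are also excluded.

Chapter I defines the method. Chapter II proves that the conditions are sufficient, and Chapter III that they are necessary. Earlier work is discussed in the Acknowledgments. Statements and formulas are numbered together within each section, with the chapter added for references from elsewhere. The sign /// closes a proof.

## Chapter I: The Method and Its Prices

**0. Some Notation.** Points of $E^{m+1}$ are written $P=(P_0,p)$ or $H=(H_0,h)$. For $x\in E^m$ we put $\pi(x)=(1,-x)$, so that $\pi(x)P=P_0-p\cdot x$. The closed ball of radius $r$ about the origin is $S(r)$, and $U_m=(0,\dots,0,1)$. The letters $c$ and $M$ denote positive constants independent of $k$. Throughout,
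$$0<r_1<r_2<\cdots,\qquad r_k\to\infty .$$

**1. The Generalized Simplex Method.**

**1.1 Definition:** A *problem* consists of the following data.

(a) A closed convex set $K$ whose interior meets $L$, and which is *bounded below*: for some $x$, $\pi(x)P$ is bounded below on $K$.

(b) A closed set $K^1\subset K$ with $K=\operatorname{conv}K^1+A$, and a compact set $A^1$ whose non-negative combinations form the characteristic cone $A$.

(c) $m+1$ *starting columns* in $K$ whose $p$-parts are the vertices of a simplex with $0$ in its interior.

These are the hypotheses of [11, Section II.3], with $K^1$ taken closed so that the pricing problem has a solution. Condition (c) is the non-degenerate starting basis used there.

At iteration $k$ we have finitely many *ordinary columns* $P\in K$ and *homogeneous columns* $H\in A$. The *restricted master* is (1) with $K$ replaced by the convex hull of the former plus the cone spanned by the latter. Its dual is

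$$\text{Maximize } z\quad\text{subject to } \pi(x)P\ge z,\quad \pi(x)H\ge0\quad\text{for all current columns.} \tag{1.2}$$

The iteration has three steps.

1. Choose a basic optimal solution $(x^k,z_k)$ of (1.2), and put $\pi^k=\pi(x^k)$.
2. Choose $H^k$ minimizing $\pi^kH$ over $A^1$. Adjoin it if $\pi^kH^k<0$.
3. If $K^1\cap S(r_k)$ is not empty, choose $P^k$ minimizing $\pi^kP$ over it. Adjoin it if $\pi^kP^k<z_k$.

A *run* is an infinite sequence of such iterations. An iteration which adjoins nothing merely enlarges the radius. The values $z_k$ are non-increasing and have a limit $z_\infty\ge z^*$. The $x^k$ are bounded, by 1.1(c).

**1.3 Definition:** A run *converges* if some cluster point $x$ of the $x^k$ satisfies $\pi(x)P\ge z_\infty$ for all $P\in K$. A run *fails* if $z_\infty>z^*$.

Taking $P=(z^*,0)$ shows that a convergent run has $z_\infty=z^*$, and that $x$ then solves the dual of (1). This is the conclusion of Theorem II.3.7 of [11].

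**2. Runs Which Do Not Converge.** Let $a_k=\max(0,-\pi^kH^k)$. Every $H\in A$ is a non-negative combination of points of $A^1$, so

$$\pi^kH\ge-M_H\,a_k\quad\text{for all }k, \tag{2.1}$$

with $M_H$ depending only on $H$.

**2.2 Lemma:** *In every run $a_k\to0$. If $m\ge2$, then $\sum a_k^{m/2}<\infty$.*

*Proof:* We may suppose that $a_k>0$ for infinitely many $k$, and consider only these indices. Put $g_k(x)=-\pi(x)H^k$. Then $g_k(x^k)=a_k$, and for $k<j$ we have $g_k(x^j)\le0$ and $g_j(x^k)\le a_k$.

The gradients of the $g_k$ are bounded, so $|x^k-x^j|\ge ca_k$ for $j>k$. Since the $x^k$ are bounded, $a_k\to0$.

For $m\ge2$, apply A.2 with constant $\rho_k$. At most $MV^{-(m-1)/2}$ indices have $V\le a_k<5V/4$, and they contribute at most $M'V^{1/2}$ to the series. Sum over $V=(4/5)^i\max_k a_k$, $i\ge0$.///

**2.3 Lemma:** *If a run does not converge, there is a $\delta>0$ such that, for all large $k$, a column $P^k$ is adjoined and*

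$$p^k\cdot(x^k-x^j)\ge\delta\qquad\text{for all } j>k. \tag{2.4}$$

*Moreover $|p^k|\to\infty$.*

*Proof:* Let $v_k=z_k-\pi^kP^k$, which is defined for large $k$. Suppose $\liminf v_k\le0$. Pass to a subsequence which realizes this lower limit and on which $x^k\to x$. Each $P\in K^1$ eventually lies in $S(r_k)$, so $\pi(x)P\ge z_\infty$. By (2.1) and 2.2, $\pi(x)H\ge0$ on $A$. Hence the run converges, contrary to hypothesis.

Thus for some $\delta>0$ and all large $k$ we have $v_k\ge2\delta$ and $z_k-z_\infty\le\delta$. For $j>k$,
$$p^k\cdot(x^k-x^j)=\pi^jP^k-\pi^kP^k\ge z_j-z_k+v_k\ge\delta .$$
If infinitely many $p^k$ were bounded, the corresponding $x^k$ would be uniformly separated, which is impossible.///

In particular every run converges when $K^1$ is compact. The examples below do not affect that case of [11].

## Chapter II: Three Convergence Theorems

**1. Arbitrary Generators.**

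**1.1 Theorem:** *Let $m\ge1$. If $\sum r_k^{-(m+1)/2}=\infty$, every run of every problem converges.*

*Proof:* Suppose a run does not converge. By (I.2.4), Lemma A.1 applies for large $k$, with $u^k=p^k/r_k$ and $\varepsilon_k=\delta/r_k$. Hence the series is finite.///

**2. Generators on the Boundary.** We first show that the prices of a non-convergent run lie near a hyperplane, apart from one exceptional case.

**2.1 Lemma:** *Suppose a run does not converge and never adjoins the ordinary column $(z_\infty,0)$. Then there is a hyperplane $J\subset E^m$ with $\operatorname{dist}(x^k,J)\le Ma_k$ for all large $k$.*

*Proof:* Suppose first that $K$ contains a line. Then $\pm H\in A$ for some $H\ne0$, and $h\neq0$ because $K$ is bounded below. By (I.2.1), $|H_0-h\cdot x^k|\le Ma_k$, as required.

Now suppose that $K$, and hence $A$, contains no line. Let $G$ be the set of all ordinary columns of the run. Since $|p^k|\to\infty$, $G$ is closed. By A.3 the set $\operatorname{conv}G+A$ is closed. It contains every $(z_k,0)$, and therefore

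$$(z_\infty,0)=\sum_i\lambda_iQ^i+H,\qquad \lambda_i>0,\quad\sum\lambda_i=1,\quad H\in A, \tag{2.2}$$

for finitely many columns $Q^i=(Q_0^i,q^i)\in G$. Applying $\pi^k$ gives
$$\sum_i\lambda_i(\pi^kQ^i-z_\infty)=-\pi^kH\le Ma_k .$$
Once all the $Q^i$ are in the master, every term on the left is non-negative. If some $q^i\ne0$, we may therefore take $J=\{x:\pi(x)Q^i=z_\infty\}$.

If every $q^i=0$, then $Q^i_0\ge z_\infty$ for each $i$. Also $h=0$, so $H_0\ge0$ because $K$ is bounded below. Then (2.2) forces $Q^i=(z_\infty,0)$. No starting column lies on $L$, so this column was adjoined, contrary to hypothesis.///

**2.3 Theorem:** *Let $m\ge2$ and $\sum r_k^{-m/2}=\infty$. Then every run either converges or adjoins the ordinary column $(z_\infty,0)$.*

*Proof:* Suppose a run does neither. Put $u^k=p^k/r_k$ and $\varepsilon_k=\delta/r_k$, and take $J$ and $M$ from 2.1. Divide the large indices into two classes.

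For those with $Ma_k>\varepsilon_k/4$, the sum of the $\varepsilon_k^{m/2}$ is finite by I.2.2.

For the others, let $\bar x^k$ be the orthogonal projection of $x^k$ on $J$. If $k<j$ are both in this class, then $\varepsilon_j\le\varepsilon_k$, and (I.2.4) gives
$$u^k\cdot(\bar x^k-\bar x^j)\ge\varepsilon_k-\varepsilon_k/4-\varepsilon_j/4\ge\varepsilon_k/2 .$$
Replace $u^k$ by its component parallel to $J$ and apply A.1 in dimension $m-1$. Again the sum of the $\varepsilon_k^{m/2}$ is finite. This contradicts the hypothesis on the radii.///

**2.4 Corollary:** *Under the hypotheses of 2.3, $z_k\to z^*$ in each of the following cases:*

(a) *$K^1$ lies in the boundary of $K$;*

(b) *the solution of (I.1.2) is unique for infinitely many $k$.*

*Proof:* Suppose the run fails. By 2.3 it adjoins $(z_\infty,0)$, and so $z^*<z_\infty<z_1$. Since $L$ meets the interior of $K$, this column is an interior point of $K$. That is impossible in case (a).

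Once this column is present, $z_k$ is constant. But by I.2.3 the solution $(x^k,z_k)$ is cut off at every large $k$, so $z_{k+1}<z_k$ whenever that solution is unique. This excludes case (b).///

**3. Pricing on the Whole Set.**

**3.1 Theorem:** *Let $m\ge2$ and $\sum r_k^{-(m-1)/2}=\infty$. Then every run of every problem with $K^1=K$ converges.*

*Proof:* Suppose a run does not converge, and consider only large $k$. The plan is to move $x^k$ slightly, to a point at which $P^k$ is optimal over all of $K$.

The interior of $S(r_k)$ meets $K$, so the constraint $|P|^2\le r_k^2$ has a Lagrange multiplier. That is, for some $\nu_k\ge0$ the point $P^k$ minimizes $(\pi^k+\nu_kP^k)\cdot P$ over $K$. Comparison with a fixed $\bar P\in K$ gives
$$\nu_kP^k\cdot(P^k-\bar P)\le\pi^k(\bar P-P^k).$$
Divide by $|P^k|$, which tends to infinity. Every cluster point of $P^k/|P^k|$ lies in $A$, and $\pi(x)\ge0$ on $A$ for every cluster point $x$ of the $x^k$. Hence the right side has upper limit at most $0$, and $\nu_k|P^k|\to0$.

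We may therefore define $y^k$ by
$$\pi^k+\nu_kP^k=(1+\nu_kP_0^k)\,\pi(y^k),$$
and $y^k-x^k\to0$. Put
$$g_k(x)=z_\infty-\pi(x)P^k,\qquad f(x)=\sup_{P\in K}\,\bigl(z_\infty-\pi(x)P\bigr).$$
Then $g_k\le f$, and $w_k:=g_k(y^k)=f(y^k)$. The function $f$ is lower semicontinuous. It is positive at every cluster point of the $y^k$, because the run does not converge. Thus $w_k\ge w>0$ for large $k$.

Divide the indices into finitely many classes so that, within a class, any two of the $P^k$ make an angle of at most $60^\circ$. Let $Q=(z_\infty,0)$. For large $k<j$ in one class, $P^j\cdot(P^k-Q)\ge0$. Also $\pi^j(P^k-Q)\ge z_j-z_\infty\ge0$. Hence $\pi(y^j)(P^k-Q)\ge0$, which says that $g_k(y^j)\le0$. Finally $g_j(y^k)\le f(y^k)=w_k$.

Lemma A.2, with $\rho_k=r_k$, now applies to each infinite class. Summing its conclusion over $V=(5/4)^iw$ gives
$$\sum r_k^{-(m-1)/2}\le M\sum_{i\ge0}\bigl((5/4)^iw\bigr)^{-(m-1)/2}<\infty$$
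on that class. This is a contradiction.///

## Chapter III: Three Counterexamples

**0. Introduction.** In each example the prices are taken from a decreasing sequence of polytopes $C_k$, and each new column removes a small cap. When the series converges, the polytopes are never exhausted.

Two difficulties must be overcome. The limiting directions of the $P^k$ belong to $A$, so step 2 could remove at once what step 3 removes slowly. And in Section 2 the prices must reach the right vertices without any help from ties.

In Sections 1 and 2, $K$ contains a point $Q\in L$ strictly below $(z_1,0)$. The starting columns and $Q$ span a full-dimensional simplex whose interior meets $L$. This verifies the first part of I.1.1(a).

**1. Arbitrary Generators.**

**1.1 Theorem:** *Let $m\ge2$ and $\sum r_k^{-(m+1)/2}<\infty$. Then some problem has a failing run.*

*Proof:* Write $x=(y,t)$ with $y\in E^{m-1}$. Let $C_2=\{x:v^i\cdot x\le c_i,\ i=0,\dots,m\}$ be a simplex which lies in $\{t\le0\}$ and contains the cylinder $\{|y|\le1,\ -1\le t\le0\}$. For $i\ge1$ put
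$$\Phi_i(x)=t+4^{-i}(|y|^2-4^{-i}),\qquad Z_i=\{x\in C_2:\ |y|^2\le4^{1-i},\ \Phi_i(x)\ge16^{-i}\}.$$
Each $Z_i$ has positive volume. Let $\omega$ be the volume of the unit ball of $E^{m-1}$, and let $\varepsilon_k=\gamma/r_k$. Choose $\gamma>0$, and then integers $2=n_1<n_2<\cdots$, so that for every $i$

$$\varepsilon_{n_i}<16^{-i},\qquad \omega\,2^{i(m-1)}\sum_{k\ge n_i}\varepsilon_k^{(m+1)/2}<\operatorname{vol}Z_i. \tag{1.2}$$

For $n_i\le k<n_{i+1}$, let $x^k=(y^k,t_k)$ be a vertex of $C_k$ which maximizes the convex function $\Phi_i$. Put
$$u^k=\nabla\Phi_i(x^k),\qquad b_k=u^k\cdot x^k-\varepsilon_k,\qquad C_{k+1}=\{x\in C_k:u^k\cdot x\le b_k\}.$$

We show that this can be continued forever. Assume $Z_i\subset C_{n_i}$, which is true for $i=1$. A point $x$ removed at step $k$ satisfies
$$-\varepsilon_k<u^k\cdot(x-x^k)\le u^k\cdot(x-x^k)+4^{-i}|y-y^k|^2=\Phi_i(x)-\Phi_i(x^k)\le0 .$$
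Thus $|y-y^k|^2<4^i\varepsilon_k$, and for each $y$ the coordinate $t$ is confined to an interval of length $\varepsilon_k$. The volume removed is at most $\omega2^{i(m-1)}\varepsilon_k^{(m+1)/2}$.

By (1.2), $C_k$ meets $Z_i$ throughout the block $n_i\le k<n_{i+1}$. So $\Phi_i(x^k)\ge16^{-i}$, and every removed point has $\Phi_i(x)>0$. Since $t\le0$, such a point has $|y|^2>4^{-i}$ and lies in no $Z_j$ with $j>i$. The induction is complete.

We have $0\ge t_k\ge-4^{-i}|y^k|^2$, and therefore $(b_k,u^k)\to U_m$. Take as starting columns the points $(c_i-r_1,v^i)$, and put
$$P^1=(-r_1,0),\qquad P^k=P^1+s_k(b_k,u^k)\quad(k\ge2),\qquad Q=(-r_1-\delta,0).$$
Here $s_k>0$ is chosen so that $|P^k|=r_k$. The vectors $(b_k,u^k)$ are bounded, so $s_k\ge cr_k$. We can thus choose $\delta>0$ with $s_k\varepsilon_k>\delta$ for all $k\ge2$.

Let $K^1$ consist of all these points. Let $A^1=\{U_m\}$, let $A$ be the ray through $U_m$, and let $K=\operatorname{conv}K^1+A$. By A.3, $K$ is closed and has characteristic cone $A$. Any $x\in\bigcap C_k$ shows that $K$ is bounded below.

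At the first iteration $z_1>-r_1$ and $x^1\in C_2$. The only new generator in $S(r_1)$ is $P^1$, and it is adjoined.

At iteration $k\ge2$ the optimal solutions of (I.1.2) form the polytope $C_k\times\{-r_1\}$, and we choose its vertex $x^k$. The only generators in $S(r_k)$ not yet in the master are $P^k$ and possibly $Q$. Their reduced costs are $-s_k\varepsilon_k$ and $-\delta$, so $P^k$ is adjoined. No homogeneous column is ever adjoined, since $\pi(x)U_m=-t\ge0$ on $C_2$.

Hence $z_k=-r_1$ for all $k\ge2$, while $z^*\le-r_1-\delta$.///

**2. Extreme Points as Generators.**

**2.1 Theorem:** *Let $m\ge2$ and $\sum r_k^{-m/2}<\infty$. There is a problem, in which $K^1$ is the set of extreme points of $K$ and $A^1$ is a cross-section of $A$, such that every run satisfies $z_k>z_\infty>z^*$ for all $k$.*

*Proof:* Put $d=m-1$ and $x=(y,t)$ with $y\in E^d$. Write a column as $(W,\tau)$, where $W=(W_0,w)\in E^{d+1}$. We identify $W$ with the affine function $W(y)=W_0-w\cdot y$. Then
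$$\pi(x)(W,\tau)=W(y)-\tau t .$$

*Step 1: The start and the constants.* Let $C_1\subset E^d$ be a regular simplex with unit edges which contains $0$. Let $\beta_0,\dots,\beta_d$ be its barycentric coordinates. The starting columns are
$$(0,-1),\qquad(\beta_0,\,d+1),\qquad(\beta_i,-1)\quad(i=1,\dots,d).$$
Their $p$-parts span $E^m$ and add up to zero, so I.1.1(c) holds. The first master has a unique dual solution. It has $z=t=1/(d+2)$, and its $y$ is the vertex $y^1$ at which $\beta_0=1$. The first starting column imposes $z\le t$ on every master. Let $Q=(-1,0,\dots,0)\in L$.

Fix $B\ge1$ such that $Q$ and the starting columns satisfy $|W|\le B$ and $\sqrt{1+|W|^2}-B\le\tau$. Choose positive integers $N_k\to\infty$ with $\sum(N_k/r_k)^{m/2}<\infty$, and put $\varepsilon_k=20N_k/r_k$.

Multiplying $K$ and all the radii by one constant does not change the prices of a run. We may therefore assume that $r_1\ge2B$, that $\varepsilon_k\le2/B$, and that $\sum\varepsilon_k^{m/2}$ is as small as we please. Finally choose numbers $R_i\ge Bi^2$ such that $R_i\ge r_k$ whenever $N_k<i$.

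*Step 2: The polytopes.* For odd $k$, let $y^k$ and $y^{k+1}$ be the ends of a diameter of $C_k$, with $y^1$ as above. Let $u^k=-u^{k+1}$ be the unit vector pointing from $y^{k+1}$ to $y^k$. For every $k$ put
$$V_k(y)=u^k\cdot(y^k-y)-\varepsilon_k,\qquad C_{k+1}=\{y\in C_k:V_k(y)\ge0\}.$$
A set lies in the ball centered at either end of a diameter and passing through the other end. So step $k$ removes part of a cap of height $\varepsilon_k$ in a ball of radius at most $1$. Its volume is at most $M\varepsilon_k^{m/2}$, with $M$ depending only on $m$.

By the smallness assumed in Step 1, every $C_k$ keeps half the volume of $C_1$, and its diameter exceeds $2\sup_j\varepsilon_j$. It follows that $y^k$ is the unique maximizer of $u^k\cdot y$ on $C_k$ for every $k$, and that $V_{k+1}(y^k)>0$ for odd $k$.

Let $C_\infty=\bigcap C_k$, and let $e(W)$ be the minimum of $W(y)$ on $C_\infty$. The function $e$ is concave and positively homogeneous. Also
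$$0\le e(V_k)\le\operatorname{dist}(y^k,C_\infty)\to0 .$$

*Step 3: The ordinary columns.* Define
$$\Gamma(W)=\sqrt{1+|W|^2}-B+\sum_{i\ge1}\bigl(|w|-i\,e(W)-R_i\bigr)^+ .$$
For each $W$ only finitely many terms are non-zero. Thus $\Gamma$ is finite and strictly convex. The sum vanishes at $Q$ and at the starting columns, so these lie in the epigraph of $\Gamma$. Put
$$P^k=(s_kV_k,\tau_k),\qquad\tau_k=\Gamma(s_kV_k),$$
where $s_k>0$ is chosen so that $|P^k|=r_k$.

Since $s_k\le r_k$ and $e(V_k)\ge0$, only terms with $i\le N_k$ contribute to $\tau_k$, and each contributes at most $s_k$. Since $V_k$ vanishes somewhere in the unit ball, $|V_k|\le\sqrt2$. Hence $r_k\le B+5N_ks_k$. This gives
$$s_k\varepsilon_k\ge2,\qquad \tau_k\ge s_k-B\ge0 .$$
For fixed $i$, the $i$-th term of $\tau_k$, divided by $s_k$, tends to $1$. Thus $\tau_k/s_k\to\infty$, and $P^k/|P^k|\to U_m$.

*Step 4: The homogeneous columns.* These will steer the prices from $y^k$ to $y^{k+1}$. Define affine functions
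$$\Lambda_k=V_k+\tfrac12\varepsilon_k\quad(k\text{ odd}),\qquad 
\Lambda_k=\theta_k\bigl(V_k+\tfrac12\varepsilon_k+\tfrac14\varepsilon_k\,u^{k+1}\cdot y\bigr)\quad(k\text{ even}),$$
where $\theta_k>0$ is chosen so that $\Lambda_k(y^{k+1})=\Lambda_{k-1}(y^{k+1})$. Since $|y|\le1$ on $C_1$, we have $\Lambda_k(y^k)<0$ and $\Lambda_k>0$ on $C_{k+1}$. For odd $k$ we also have $\Lambda_{k+1}(y^k)>0$.

Let $F_k=\Lambda_k$ for odd $k$, and $F_k=\min(\Lambda_{k-1},\Lambda_k)$ for even $k$. Then

$$y^{k+1}\text{ is the unique maximizer of }F_k\text{ on }C_{k+1}. \tag{2.2}$$

For odd $k$ this holds because $F_k$ is a constant plus $u^{k+1}\cdot y$. For even $k$ we have $F_k\le(\theta_k\Lambda_{k-1}+\Lambda_k)/(1+\theta_k)$, with equality at $y^{k+1}$. As $V_{k-1}+V_k$ is constant, the right side is a constant plus a positive multiple of $u^{k+1}\cdot y$. This proves (2.2).

Choose $\gamma_k>0$ and a closed ball $O_k$ about $y^k$ on which $s_kV_k<-1$ and $\Lambda_k\le-\gamma_k$. If $k$ is odd, require also that $\Lambda_{k+1}>0$ on $O_k$.

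Put $H^k=(\eta_k\Lambda_k,1)$. This column imposes the constraint $t\le\eta_k\Lambda_k(y)$. We choose the positive numbers $\eta_1=\eta_2,\ \eta_3=\eta_4,\dots$ one pair at a time. For odd $k$, we take $\eta_k=\eta_{k+1}$ so small that the following hold for $j=k$ and $j=k+1$.

(i) $\eta_j|\Lambda_j(y)|<\eta_l\gamma_l$ for all $l<k$ and $y\in O_l$.

(ii) $\eta_j\bigl(|\Lambda_j|+\sum_i(|\nabla\Lambda_j|-i\,e(\Lambda_j))^+\bigr)\le1/j$. The sum is finite because $e(\Lambda_j)>0$.

(iii) For the master formed by the starting columns, $P^1,\dots,P^j$ and $H^1,\dots,H^j$, every optimal dual solution has $z>0$ and $y\in O_{j+1}$.

Only (iii) needs justification. Let $\eta=\eta_j\to0$ with the earlier pairs fixed. The constraints which involve $\eta$ say that $t\le\eta F_j(y)$. If $y$ is an interior point of $C_{j+1}$, then $t=z=\eta F_j(y)$ is feasible for small $\eta$. So the optimal $z$ is positive for small $\eta$, and
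$$\liminf z/\eta\ge\max_{C_{j+1}}F_j .$$
The optimal solutions are bounded and satisfy $0<z\le t\le\eta F_j(y)$. Hence $t$ and $z$ tend to $0$, and every cluster point of $y$ lies in $C_{j+1}$ and maximizes $F_j$ there. By (2.2), $y\to y^{j+1}$. This proves (iii).

*Step 5: The set $K$.* Let $G$ consist of $Q$, the starting columns and all the $P^k$. Put
$$A^1=\operatorname{conv}\{U_m,H^1,H^2,\dots\}.$$
By (ii), $H^k\to U_m$. So $A^1$ is a compact subset of the plane $\tau=1$, and the cone $A$ which it spans is closed and contains no line. By A.3, $K=\operatorname{conv}G+A$ is closed and has characteristic cone $A$. Any $x=(y,0)$ with $y\in C_\infty$ shows that $K$ is bounded below.

Let $K^1$ be the set of extreme points of $K$. It is contained in $G$, and so is closed. A closed convex set without lines is the convex hull of its extreme points plus its characteristic cone [10, Theorem 18.5]. Thus I.1.1(b) holds.

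The function $W\mapsto|w|-i\,e(W)$ is sublinear. Together with (ii), this gives $\Gamma(W+\sigma\eta_j\Lambda_j)\le\Gamma(W)+\sigma$ for all $W$ and all $\sigma\ge0$. Hence $K$ lies in the epigraph of $\Gamma$. Each $P^k$ is on the graph of this strictly convex function, and therefore belongs to $K^1$.

*Step 6: The run.* Suppose that before iteration $k$ exactly $P^1,\dots,P^{k-1}$ and $H^1,\dots,H^{k-1}$ have been adjoined. By Step 1 or by (iii), every optimal dual solution has $t\ge z>0$ and $y\in O_k$.

For step 2 of the method, we have
$$\pi U_m=-t,\qquad \pi H^j=\eta_j\Lambda_j(y)-t,\qquad \pi H^k\le-t-\eta_k\gamma_k .$$
Every other $H^j$ has a larger value than $H^k$. For $j<k$ the value is non-negative. For $j=k+1$ with $k$ odd it exceeds $-t$. The remaining $j$ are covered by (i). So $H^k$ is the unique minimizer, and it is adjoined.

For step 3, we have
$$\pi P^k=s_kV_k(y)-\tau_kt<-1=\pi Q .$$
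All other points of $G\cap S(r_k)$ are already in the master. So $P^k$ is the unique minimizer, and it is adjoined.

Thus every run adjoins the same columns. By (ii) and (iii), $z_k>0$ and $z_k\to0$, whereas $z^*\le-1$.///

**2.3 Remark:** The extreme points of this $K$ are unbounded, so no compact $K^1$ is available. The value decreases infinitely often, and no column on $L$ is ever adjoined.

**3. The Hyperboloid.**

**3.1 Theorem:** *Let $m\ge2$ and $\sum r_k^{-(m-1)/2}<\infty$. For all sufficiently small $\gamma>0$, the set*
$$K=\bigl\{P:\ P_0\ge\sqrt{\gamma^2+|p|^2}-r_1-2\gamma\bigr\},$$
*with $K^1=K$ and any choice of $A^1$, has a failing run from suitable starting columns.*

*Proof:* Here $z^*=-r_1-\gamma$ and $A=\{H:H_0\ge|h|\}$. Assume $\gamma<1/2$ and $\gamma\le(r_2-r_1)/2$.

Start with the boundary points of $K$ which lie over the vertices of a regular simplex inscribed in the unit sphere $\Sigma$ of $E^m$. Then $x^1=0$ and $z_1>-r_1$, and the first iteration adjoins $P^1=(-r_1,0)$.

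For $k\ge2$, let $C_k$ be the set of $x$ for which $(x,-r_1)$ is feasible in (I.1.2). The starting columns give $|x|\le m$ on $C_k$. As long as $C_k$ is not empty, $z_k=-r_1$ and the vertices of $C_k$ give the basic optimal solutions.

Homogeneous columns remove no point of $\Sigma$, and neither does $P^1$. Every $P\in K$ has $P_0+r_1\ge|p|-2\gamma$. So a column with $p\ne0$ removes from $\Sigma$ only points with $p\cdot x>|p|-2\gamma$. These have area at most $M(\gamma/|p|)^{(m-1)/2}$, with $M$ depending only on $m$.

Suppose $C_k$ meets $\Sigma$. Then it has a vertex with $|x^k|\ge1$, and we choose that vertex. The function $\pi^kP$ has no minimum on $K$, so $|P^k|=r_k$. Comparison with $(z^*,0)\in S(r_k)$ gives $\pi^kP^k\le z^*<z_k$. Thus $P^k$ is adjoined, and
$$-r_1-\gamma\le P^k_0\le m|p^k| .$$
It follows that $r_k\le r_1+\gamma+(m+1)|p^k|$. Hence $|p^k|\ge cr_k$, with $c$ independent of $\gamma$.

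The total area removed from $\Sigma$ is therefore at most
$$M\gamma^{(m-1)/2}\Bigl(m+1+\sum_k(cr_k)^{-(m-1)/2}\Bigr).$$
For small $\gamma$ this is less than the area of $\Sigma$. Then every $C_k$ meets $\Sigma$, and $z_k=-r_1>z^*$ for all $k\ge2$.///

**3.2 Remark:** Up to translation, this $K$ is the set reachable at time $1$ by the system $\dot\xi_0=\sqrt{\gamma^2+|u|^2}$, $\dot\xi=u$, with unrestricted control $u$. Problem (1) then asks for the shortest curve joining two given points. With $r_k=k$ and $m\ge4$, the method can fail to find the straight line.

**4. Consequences for the Choice of Radii.** Each row of the table in the Introduction now follows from one theorem of Chapter II and one of this chapter. The case $m=1$ of the rule $r_k=k$ is covered by II.1.1.

**4.1 Corollary:** *Let $m\ge2$ and $r_k=k^\alpha$ with $\alpha>0$. No run of any problem fails if and only if $\alpha\le2/(m+1)$. For problems with boundary generators the condition is $\alpha\le2/m$. For problems with $K^1=K$ it is $\alpha\le2/(m-1)$.*

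Thus no power of $k$ is safe in all dimensions. By II.1.1, Theorem II.3.7 of [11] becomes true in every dimension if its radius $k$ is replaced by $\log(k+1)$.

## ACKNOWLEDGMENTS

The method for bounded $K$, with its convergence proof, is Dantzig's [3, Ch. 24]. In the space of prices it is the cutting-plane method of Cheney and Goldstein [2] and Kelley [7]. The truncation studied here is Van Slyke's [11].

The standard convergence results, such as that of Magnanti, Shapiro and Wagner [8], rest on bounded columns. So do the iteration bounds obtained by packing balls, as in Mutapcic and Boyd [9]. Zhang and Sun [12] handle non-Lipschitz value functions by bounding the slopes of the cuts with a fixed penalty parameter, which is assumed to be exact. The radius $r_k$ plays the part of such a parameter when no exact value is known in advance. Grothey, Leyffer and McKinnon [5] describe a different failure, in which Benders decomposition generates only feasibility cuts. Here both kinds of cut are sought at every iteration.

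Two ideas are borrowed. The first is Nemirovski's: a cutting-plane method can be made to wander over a flat optimal face while removing small caps from a ball. See [6, Section XV.1.1], and compare the lower bound for convex problems in [12]. It gives long finite runs for Lipschitz functions. All three examples start from it, and III.3.1 most directly. The second idea is to separate points by pushing them outward along their normals. It is due to Dudley [4] and to Bronshtein and Ivanov [1], and it underlies A.1 and A.2.

What is new, to my knowledge, is the failure of Van Slyke's theorem and the three exact conditions on the radii, together with the hyperplane lemma II.2.1 and the steering construction of III.2.1.

## Appendix A: Three Lemmas on Convex Sets

**A.1 Lemma:** *Let $x^k$ be a bounded sequence in $E^n$, $n\ge1$. Suppose $|u^k|\le1$, $\varepsilon_k>0$, and $u^k\cdot(x^k-x^j)\ge\varepsilon_k$ for all $j>k$. Then $\sum\varepsilon_k^{(n+1)/2}<\infty$.*

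*Proof:* We may assume that the sequence is infinite and that $|u^k|=1$. After a change of scale we may also assume that $\varepsilon_k\le1$. Consider the caps
$$D_k=\{x^k+v:\ |v|\le1,\ u^k\cdot v>1-\varepsilon_k\}.$$
If $j>k$ and $x\in D_j$, then $u^k\cdot(x-x^k)\le1-\varepsilon_k$. So the caps are disjoint. They lie in a bounded set, and $\operatorname{vol}D_k\ge c\,\varepsilon_k^{(n+1)/2}$.///

**A.2 Lemma:** *Let $y^k$ be an infinite sequence of diameter at most $\Delta$ in $E^n$, $n\ge2$. Let $g_k$ be affine functions with gradients $p^k$, and suppose $w_k=g_k(y^k)>0$. Assume that*
$$g_k(y^j)\le0\quad\text{and}\quad g_j(y^k)\le w_k\qquad\text{whenever }k<j .$$
*Let $\rho_k\ge|p^k|$ be non-decreasing. Then for every $V>0$,*
$$\sum_{k:\ V\le w_k<5V/4}(V/\rho_k)^{(n-1)/2}\le M,$$
*where $M$ depends only on $n$ and $\Delta$.*

*Proof:* We have $w_k\le p^k\cdot(y^k-y^{k+1})\le\Delta|p^k|$. In particular $p^k\neq0$, and we put $u^k=p^k/|p^k|$.

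Fix an integer $b\ge0$, and consider the indices of the sum for which $2^{-b-1}<|p^k|/\rho_k\le2^{-b}$. For these put $\varepsilon_k=2^{b-1}V/\rho_k$. The $\varepsilon_k$ are non-increasing and at most $\Delta$. For two such indices $k<j$,
$$u^k\cdot(y^k-y^j)\ge\frac V{|p^k|}\ge2\varepsilon_k,\qquad 
u^j\cdot(y^k-y^j)\le\frac{w_k-w_j}{|p^j|}\le\frac V{4|p^j|}\le\varepsilon_k .$$
Hence $(u^k-u^j)\cdot(y^k-y^j)\ge\varepsilon_k$, and in particular $u^k\ne u^j$.

Let $I_k$ be the segment $\{y^k+su^k:1\le s\le2\}$. If $v$ is a point of $I_k$ minus a point of $I_j$, then
$$(u^k-u^j)\cdot v\ge\varepsilon_k+|u^k-u^j|^2\ge2\sqrt{\varepsilon_k}\,|u^k-u^j| .$$
Thus $|v|\ge\sqrt{\varepsilon_k}+\sqrt{\varepsilon_j}$.

The open cylinders with axes $I_k$ and radii $\sqrt{\varepsilon_k}$ are therefore disjoint. They lie in a ball whose radius depends only on $\Delta$, so $\sum\varepsilon_k^{(n-1)/2}\le M'$. The indices considered contribute at most $M'2^{-(b-1)(n-1)/2}$ to the sum in the statement. Now add over $b$.///

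**A.3 Lemma:** *Let $G\subset E^n$ be closed and non-empty, and let $A$ be a closed convex cone containing no line. Suppose $A$ contains every limit of a sequence $\mu_kP^k$ with $P^k\in G$ and $0\le\mu_k\to0$. Then $\operatorname{conv}G+A$ is closed, and its characteristic cone is $A$.*

The hypothesis on limits holds, in particular, when $G$ lies in a closed convex set whose characteristic cone is $A$ [10, Theorem 8.2].

*Proof:* Let $X^k\in\operatorname{conv}G+A$ and $\mu_kX^k\to X$, where either $\mu_k\equiv1$ or $0<\mu_k\to0$. By Carathéodory's theorem,
$$\mu_kX^k=\sum_{i=0}^n\mu_k\lambda_{ik}P^{ik}+H^k,$$
with convex weights $\lambda_{ik}$, points $P^{ik}\in G$, and $H^k\in A$.

The terms on the right are bounded. Otherwise we could divide by the largest of their norms and pass to a subsequence. This would give elements of $A$, not all zero, whose sum is zero, and $A$ would contain a line.

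Pass to a subsequence on which all the terms and their coefficients converge. A term whose coefficient tends to $0$ has its limit in $A$. A term whose coefficient tends to $\lambda>0$ has limit $\lambda P$ with $P\in G$.

If $\mu_k\equiv1$, this gives $X\in\operatorname{conv}G+A$, so the set is closed. If $\mu_k\to0$, it gives $X\in A$, so the characteristic cone is no larger than $A$.///

## References

[1] Bronshtein, E.M. and L.D. Ivanov, "The Approximation of Convex Sets by Polyhedra," Siberian Math. J., Vol. 16, (1975).

[2] Cheney, E.W. and A.A. Goldstein, "Newton's Method for Convex Programming and Tchebycheff Approximation," Numerische Mathematik, Vol. 1, pp. 253–268, (1959).

[3] Dantzig, G.B., LINEAR PROGRAMMING AND EXTENSIONS, Princeton University Press, (1963).

[4] Dudley, R.M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approximation Theory, Vol. 10, pp. 227–236, (1974).

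[5] Grothey, A., S. Leyffer and K.I.M. McKinnon, "A Note on Feasibility in Benders Decomposition," Numerical Analysis Report NA/188, University of Dundee, (1999).

[6] Hiriart-Urruty, J.-B. and C. Lemaréchal, CONVEX ANALYSIS AND MINIMIZATION ALGORITHMS II, Springer, (1993).

[7] Kelley, J.E., "The Cutting-Plane Method for Solving Convex Programs," J. SIAM, Vol. 8, pp. 703–712, (1960).

[8] Magnanti, T.L., J.F. Shapiro and M.H. Wagner, "Generalized Linear Programming Solves the Dual," Management Science, Vol. 22, pp. 1195–1203, (1976).

[9] Mutapcic, A. and S. Boyd, "Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles," Optimization Methods and Software, Vol. 24, pp. 381–406, (2009).

[10] Rockafellar, R.T., CONVEX ANALYSIS, Princeton University Press, (1970).

[11] Van Slyke, R.M., "Mathematical Programming and Optimal Control Theory," Report ORC 68-21, Operations Research Center, University of California, Berkeley, (July 1968).

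[12] Zhang, S. and X.A. Sun, "Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization," Mathematical Programming, Vol. 196, (2022); arXiv:1912.13278.
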